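# Compatibility, three-state separators, and the limits of junction tree propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda and Zaffalon showed that the compatibility of conditional probabilistic assessments can be checked by propagating sets of desirable gambles over a junction tree. We study how far this method can be improved for exact computation with finitely specified assessments and cliques with a bounded number of states. The answer changes between separators with two and with three states. With two, compatibility is in NC, and so admits an efficient parallel algorithm. With three, it is P-complete, even on a path that repeats one precise, strictly positive table between two given marginals. With six, P-completeness holds for tables taken from a fixed finite list. Consequently, linear programming is P-complete for matrices of constant bandwidth and bounded integer entries. One explicit table with three-state separators also gives two unconditional bounds on paths of length $\Theta(n)$: a message with at least $2^{n-1}$ extreme points for every choice of root, and depth $\Omega(\sqrt n)$ for every arithmetic circuit that decides compatibility.

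*Keywords:* Compatibility; junction trees; running intersection property; sets of desirable gambles; linear programming; P-completeness; lower bounds.

## 1. Introduction

### What does a junction tree buy?

#### Compatibility by propagation

Assessments about overlapping groups of variables are *compatible* when one joint model reproduces them all. For marginal probabilities whose groups satisfy the running intersection property (RIP), it is enough to compare the overlaps [4, 23]. Miranda and Zaffalon [17] extended this to coherent sets of desirable gambles. For conditional assessments they showed that such comparisons must be replaced by two passes over a junction tree, which collect and distribute sets of gambles.

Every operation in these passes is local. Two questions remain, however. How large do the messages become? And must the operations be performed one after another? For Bayesian networks of bounded treewidth, with variables of bounded cardinality, messages are tables of fixed size and inference takes logarithmic parallel time [22]. One may hope for something similar here.

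#### The cost of propagation

It is remarked in [17, Section 4] that imprecise messages can grow exponentially, and the NP-hardness result of [6] is given as the reason why this cannot be avoided. That result concerns credal networks, which impose independence. Compatibility imposes none, and probabilistic satisfiability of bounded treewidth is solvable in polynomial time by linear programming [1]. The recent hardness results of Emerson [10] concern exponentially large tables encoded by circuits. None of this gives a lower bound for small cliques.

Linear programming in general is P-complete [7], so it has no efficient parallel algorithm unless NC = P. (Recall that NC consists of the problems solvable in polylogarithmic time with polynomially many processors [12].) Bounded treewidth often removes this obstacle. It does so for monadic second-order properties [9] and for linear algebra [3]. For linear programs of small treewidth there are nearly linear sequential algorithms [8], but to our knowledge their parallel complexity has not been determined.

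### Outline of the paper and main results

Section 2 introduces *chains*, a class of precise assessments whose junction tree is a path. Section 3 contains the main construction. A three-state separator carries two linear coordinates. We use one to transmit a number, and the other to prevent different branches of a computation from being mixed. Sections 4 and 5 give the following results.

- With three-state separators, one fixed table produces exponentially large messages for every root, although the assessments and the resulting clique marginals are all precise (Theorem 4).
- For the same table, every arithmetic circuit that decides compatibility has depth $\Omega(\sqrt n)$ (Theorem 5).
- Compatibility of chains is P-complete with three-state separators. With six states, a fixed finite list of tables suffices (Theorem 6). Hence banded linear programming is P-complete (Corollary 7).
- Three states are necessary unless NC = P. With two-state separators and bounded cliques, compatibility of finitely specified assessments is in NC on every junction tree (Theorem 9).

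The main results are Theorems 6 and 9. All the lower bounds concern exact computation.

Several ingredients have precedents. Small linear programs with exponentially large planar projections are known [5, 11], and Theorem 4 realises that phenomenon with a precise table. Storing a tape in the digits of a real number is standard [20]. Monniaux [18] used a parabola to keep the states of a program in convex position. The variance identity behind Lemma 2 is Wahlund's principle from population genetics [24]. The counting argument for Theorem 5 is that of [19, 21]. Theorem 9 combines tree contraction [15] with the composition of polygons, as in [14].

Section 6 lists open questions. Appendix A has additional remarks, and the proofs are in Appendix B.

## 2. Compatibility on chains

### 2.1. Sets of desirable gambles

We follow the notation of [17]. All possibility spaces are finite. A *gamble* is a real function on the joint space, and $\mathcal L^+$ is the set of non-negative, non-zero gambles. A set of gambles is *coherent* if it includes $\mathcal L^+$, excludes $0$, and is closed under positive linear combinations.

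The *natural extension* of a set $\mathcal A$ is $\mathcal E:=\operatorname{posi}(\mathcal L^+\cup\mathcal A)$, and $\mathcal A$ *avoids partial loss* if $0\notin\mathcal E$. The *credal set* of a set of gambles consists of the probabilities that give all its members non-negative expectation.

**Definition 1 (Compatibility).** An assessment with *template* $X_O|X_I$ gives, for each value $x_I$, a coherent set $\mathcal D_O^{x_I}$ of gambles on $X_O$. A family of assessments is *compatible* if there is a coherent set $\mathcal D$ on the joint space such that, for every assessment, every $x_I$ and every gamble $f$ on $X_O$,
$$\mathbb I_{X_I=x_I}f\in\mathcal D\iff f\in\mathcal D_O^{x_I}.$$

If such a set exists, then the natural extension of all the assessed gambles $\mathbb I_{X_I=x_I}f$ is one [17, Proposition 6]. A precise distribution $T$ is represented by $\mathcal L^+\cup\{f:T(f)>0\}$. When $T$ is strictly positive, this is just $\{f:T(f)>0\}$.

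A *junction tree* is a tree of sets of variables, called cliques, in which the cliques containing any given variable are connected. Each assessment is assigned to a clique containing its variables. The *separator* of an edge is the intersection of its two cliques.

Once a root is chosen, the collecting pass sends a *message* along each edge towards it. This message is the natural extension of the assessments behind the edge, restricted to gambles on the separator [17, Algorithm 1 and Theorem 9].

We shall use the classical gluing property. Probabilities on the cliques that agree on the separators are the marginals of their Markov product, and this product is strictly positive if they all are.

### 2.2. Chains

**Definition 2 (Links and chains).** A *link* on $k$ states is a finite family of pairs $(K_y,L_y)$ of strictly positive distributions on $k$ states. Its *reverse* exchanges $K$ and $L$.

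A *chain* has $k$-valued variables $X_0,\dots,X_n$ and, for each $t=1,\dots,n$, a link $(K_{t,y},L_{t,y})_y$ indexed by the values of a variable $Y_t$. It assesses the precise tables
$$T_{t,y}(x,x'):=P(X_{t-1}=x,X_t=x'\mid Y_t=y)=K_{t,y}(x)L_{t,y}(x').$$
It may also prescribe strictly positive marginals for some of the $X_t$.

The cliques $C_t:=\{X_{t-1},Y_t,X_t\}$ form a path with separators $X_t$. Each inner $X_t$ is the output of two templates. A chain with both end marginals prescribed is therefore a single superblock, and the coherence graphs of [16, 17] do not split it.

For a distribution $q$ on the values of $Y_t$, write $K_tq:=\sum_yq(y)K_{t,y}$, and define $L_tq$ likewise.

**Definition 3 (Solution).** A *solution* of a chain consists of distributions $p_0,\dots,p_n$ and $q_1,\dots,q_n$ such that
$$p_{t-1}=K_tq_t,\qquad p_t=L_tq_t\qquad(t=1,\dots,n),\tag{1}$$
and $p_t$ equals the prescribed marginal whenever there is one.

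Thus a link admits exactly the pairs $(p_{t-1},p_t)$ in the convex hull of its pairs $(K_y,L_y)$.

**Proposition 1.** *For a chain, the following are equivalent: it is compatible; it avoids partial loss; it has a solution.*

*In that case, the credal set of the restriction of $\mathcal E$ to $X_t$ consists of the distributions $p_t$ that occur in solutions. For the restriction to $C_t$, it consists of the corresponding distributions $q_t(y)T_{t,y}(x,x')$.*

## 3. Passing a number through a three-state separator

Let $H(u,v)$ be the distribution of the number of heads in two independent tosses with biases $u$ and $v$:
$$H(u,v):=\big((1-u)(1-v),\ u+v-2uv,\ uv\big),\qquad H(x):=H(x,x).$$
For a distribution $p$ on $\{0,1,2\}$, put
$$m(p):=\tfrac12p(1)+p(2),\qquad V(p):=p(2)-m(p)^2.$$
The pair $(m(p),p(2))$ gives affine coordinates for $p$, and those of $H(u,v)$ are $((u+v)/2,\,uv)$. The distributions $H(x)$ form the parabola $V=0$.

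**Definition 4 (Expanding map and its link).** An *expanding map* $\varphi$ with slope $B>1$ is defined on finitely many intervals $J_d=[a_d,b_d]\subset(0,1)$, with $a_d<b_d$, and satisfies:

- $\varphi(x)=Bx+\gamma_d$ on $J_d$, and $\varphi(J_d)\subset(0,1)$;
- distinct intervals are at distance greater than $1/B$.

Its link $\Lambda_\varphi$ has three values $y=(d,u,v)$ for each interval, one for each $(u,v)\in\{(a_d,a_d),(a_d,b_d),(b_d,b_d)\}$. We set
$$K_y:=H(u,v),\qquad L_y:=H(\varphi(u),\varphi(v)).$$

**Example 1.** Let $\varphi(x)=4x-\frac12$ on $[\frac16,\frac13]$ and $\varphi(x)=4x-\frac52$ on $[\frac23,\frac56]$. Its link is as follows.

| $6(u,v)$ | $36K_y$ | $36L_y$ |
|---|---|---|
| $(1,1)$ | $(25,10,1)$ | $(25,10,1)$ |
| $(1,2)$ | $(20,14,2)$ | $(5,26,5)$ |
| $(2,2)$ | $(16,16,4)$ | $(1,10,25)$ |
| $(4,4)$ | $(4,16,16)$ | $(25,10,1)$ |
| $(4,5)$ | $(2,14,20)$ | $(5,26,5)$ |
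| $(5,5)$ | $(1,10,25)$ | $(1,10,25)$ |

Both intervals are mapped bijectively onto $[\frac16,\frac56]$. Hence $Z_n:=\varphi^{-n}(\frac16)$ has exactly $2^n$ elements. One of them is the fixed point $\frac16$. $\Diamond$

Eq. (1) allows $q_t$ to mix values from different intervals. The next lemma shows that every such mixture is recorded in $V$.

**Lemma 2.** *For the link of an expanding map and every distribution $q$,*
$$V(Lq)\le B^2V(Kq).$$
*Equality holds if and only if $q$ is concentrated on the three values of one interval.*

A loss in $V$ can never be recovered by later links. So if a solution starts and ends on the parabola, it cannot mix at any step.

**Proposition 3.** *Consider $n$ copies of $\Lambda_\varphi$ with prescribed final marginal $p_n=H(x')$, where $x'\in(0,1)$.*

1. *Every solution satisfies $V(p_0)\ge0$.*
2. *For $x\in(0,1)$, there is a solution with $p_0=H(x)$ if and only if $\varphi^n(x)$ is defined and equals $x'$. This solution is unique.*

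## 4. Lower bounds

### 4.1. The size of the messages

Let $\Lambda$ be the link of Example 1, and let $p^*:=H(\frac16)=(25,10,1)/36$.

**Theorem 4.** *Let $n\ge3$. Consider the chain formed by $n$ copies of the reverse of $\Lambda$, followed by $n$ copies of $\Lambda$, with the marginal $p^*$ prescribed for $X_0$, $X_n$ and $X_{2n}$.*

1. *The chain is compatible, and the credal set of its natural extension on each clique is a singleton.*
2. *For every choice of root, some message of the collecting pass has a credal set with at least $2^{n-1}$ extreme points. Any list of gambles on the separator with that credal set has at least $2^{n-1}$ members.*

Appendix A.1 gives a variant, with zero entries, in which even the joint probability is unique.

Theorem 4 concerns explicit descriptions of the messages. With auxiliary variables they have short descriptions, namely Eq. (1). The next two results do not depend on how messages are represented.

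### 4.2. The depth of arithmetic circuits

An *arithmetic circuit* has real inputs, arbitrary real constants, binary gates $+,-,\times,\div$, and a unary sign gate. Division by zero returns zero. We place no bound on the number of gates.

**Theorem 5.** *Fix $n$ copies of $\Lambda$ and the final marginal $p^*$. An arithmetic circuit that receives a strictly positive $p_0$, and outputs $1$ if the resulting chain is compatible and $0$ otherwise, has depth at least $\sqrt{2n}-3$.*

For a fixed chain on two states, by contrast, the compatible values of $p_0$ form an interval. Two comparisons then suffice, whatever the length.

### 4.3. Completeness for polynomial time

From now on, all data are rational and written in binary. Completeness refers to logarithmic-space reductions.

**Theorem 6.** *Compatibility of chains is decidable in polynomial time. It is P-complete under each of the following restrictions.*

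1. *The $X_t$ have three states, the number of values of the $Y_t$ is an absolute constant, all links are equal, and only the two end marginals are prescribed.*
2. *The $X_t$ have six states, the links belong to a fixed finite list, and the only prescribed marginals are the two end ones, both equal to a fixed distribution.*

In the second case, the input is simply a word over a finite alphabet of tables. The hardness therefore does not come from long numbers in the input.

**Corollary 7.** *There is a constant $w$ such that deciding whether $Ax=b$, $x\ge0$ is feasible is P-complete for integer data with $|A_{ij}|,|b_i|\le w$ and $A_{ij}=0$ whenever $|i-j|>w$.*

There is also a consequence for unconditional assessments. Under RIP, their compatibility only needs pairwise comparisons [17, Theorem 2]. The weaker question of whether they have a coherent superset, considered in [17, Remark 1], is much less local.

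We represent a non-empty credal set $\{P:P(g)\ge0\text{ for all }g\in G\}$, with $G$ finite, by $\operatorname{posi}(\mathcal L^+\cup\{g+\varepsilon:g\in G,\ \varepsilon>0\})$.

**Corollary 8.** *For unconditional assessments of this form on a sequence of variables, avoiding partial loss is P-complete in each of these cases:*

1. *the variables are ternary, and each assessment lies within two consecutive variables;*
2. *the variables are binary, and each assessment lies within three consecutive variables.*

## 5. Separators with two states

The upper bound holds for arbitrary trees, and it allows imprecision and zero probabilities.

**Definition 5 (Finitely specified assessment).** An assessment is *finitely specified* if each of its coherent sets $\mathcal D_O^{x_I}$ is given by finite lists $F,G$ of rational gambles, as
$$\operatorname{posi}\big(\mathcal L^+\cup F\cup\{g+\varepsilon:g\in G,\ \varepsilon>0\}\big).$$

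This includes the assessments in Corollary 8. It also includes a precise rational distribution $T$, for which we take $F=\emptyset$ and let $G$ consist of the gambles $\pm(\mathbb I_x-T(x))$.

**Theorem 9.** *Fix $c$. Suppose we are given finitely specified assessments and a junction tree for them, in which every clique has at most $c$ joint states and every separator at most two. Then avoiding partial loss and compatibility can both be decided in NC.*

In particular, for binary variables, avoiding partial loss is in NC on junction trees of width one. By Corollary 8, it is P-hard on junction trees of width two.

## 6. Conclusions

For exact compatibility with bounded cliques, we have located the limit of parallel propagation. Two-state separators allow it. Three-state separators can carry an arbitrary polynomial-time computation, so they rule it out unless NC = P. This happens on a path with precise tables, where neither a change of root nor a coherence graph simplifies the problem.

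We leave the following questions open.

- Does a fixed finite list of links give P-completeness with three, four or five states? Our three-state reduction uses entries whose length grows with the input.
- What is the optimal depth in Theorem 5? Testing all the edges of the polygon of compatible marginals in parallel gives depth $O(n)$.
- How few values of $Y_t$ suffice in Theorem 6?

## Appendix A. Additional remarks

### Appendix A.1. A unique joint probability does not keep messages small

In the chain of Theorem 4, use instead $\varphi(x)=4x$ on $[0,\frac14]$ and $\varphi(x)=4x-3$ on $[\frac34,1]$, and prescribe $H(0)$ for the three marginals. The tables now have zeros.

The proofs of Lemma 2, Proposition 3 and the description of credal sets in Proposition 1 do not use strict positivity. So some message still has at least $2^{n-1}$ extreme points. The only joint probability is now the point mass at $\omega_0$, where every $X_t$ is $0$ and every $Y_t$ is $y_0:=(0,0,0)$.

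It remains to check compatibility. Write a gamble of $\mathcal E$ as $g=h+\sum_jg_j$, where $h\ge0$ and each $g_j$ is an assessed gamble with positive conditional expectation. Suppose $g=\mathbb I_{Y_t=y}f(X_{t-1},X_t)$.

- If some $g_j$ belongs to a marginal or to an event $Y_s=y_0$, then $g(\omega_0)>0$. Hence $y=y_0$ and $f(0,0)>0$, so $f$ is in the assessed set.
- Otherwise, evaluate at the points with $Y_t=y$ and $Y_s=y_0$ for all $s\ne t$. This shows that $f$ dominates the sum of those $g_j$ that belong to the event $Y_t=y$. So $f$ is in the assessed set if it is non-zero.

The same evaluations show that $0\notin\mathcal E$ and that the marginals are recovered. Thus the remark in [17, Section 4] on the efficiency of the precise case needs precise messages. A precise joint probability is not enough.

### Appendix A.2. Zero probabilities are not the source of the hardness

Our solutions give probability zero to many values of $Y_t$. This can be avoided in Theorem 6(1). Let $\bar K$ be the average of the $K_y$. Replace each $K_y$ by $(K_y-\varepsilon\bar K)/(1-\varepsilon)$, and do the same for $L$.

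A solution $q_t$ then becomes the strictly positive solution $(1-\varepsilon)q_t+\varepsilon\cdot\text{uniform}$. An infeasible system has a Farkas certificate of polynomial bit length, and its unknowns are probabilities. It therefore remains infeasible for $\varepsilon=2^{-s}$, with $s$ a sufficiently large polynomial in the input length. For such $\varepsilon$ the tables also remain strictly positive.

Hence it is P-hard to distinguish chains that have a strictly positive compatible joint from chains that incur partial loss.

### Appendix A.3. Exactness is needed

Suppose the variables of a chain have boundedly many values, and let $\tau$ be inverse polynomial in the input length. Rounding every $q_t$ to a grid of polynomial size changes each matching condition by at most $\tau$. The existence of grid points that match within $\tau$ is a reachability problem in a layered graph, and is in NC. So one can distinguish in NC between chains that have a solution and chains for which no $q_t$ match within $\tau$.

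## Appendix B. Proofs

**Proof of Proposition 1.** Let $\mathcal M$ be the credal set of $\mathcal E$. The assessed gambles include $\mathbb I_{Y_t=y}(\pm(f-T_{t,y}(f))+\varepsilon)$ for all $f$ and all $\varepsilon>0$. It follows that $P\in\mathcal M$ if and only if $P$ has the prescribed marginals and
$$P(X_{t-1}=x,Y_t=y,X_t=x')=P(Y_t=y)\,T_{t,y}(x,x')$$
for all $t,x,y,x'$. By gluing, the clique marginals of members of $\mathcal M$ are exactly those given by solutions.

Separation in finite dimension gives
$$f\notin\mathcal E\ \Longrightarrow\ P(f)\le0\text{ for some }P\in\mathcal M.\tag{B.1}$$
Taking $f=0$ shows that avoiding partial loss implies the existence of a solution. Compatibility clearly implies avoiding partial loss.

Now take a solution, and let $P$ be its Markov product. Call $(t,y)$ *null* if $q_t(y)=0$. For a null pair, define $P^{t,y}$ by drawing from $P$, setting $Y_t$ to $y$, and redrawing $(X_{t-1},X_t)$ from $T_{t,y}$. Let $Q$ be the sum of these probabilities, and put
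$$\mathcal D:=\mathcal L^+\cup\{g:P(g)>0\}\cup\{g:g\ge0\text{ on }\operatorname{supp}P,\ Q(g)>0\}.$$
This set is coherent. Consider $g=\mathbb I_{Y_t=y}f(X_{t-1},X_t)$.

- If $q_t(y)>0$, then $P(g)=q_t(y)T_{t,y}(f)$. Moreover, every triple $(x,y,x')$ has positive probability. So if $g$ is non-zero and non-negative on $\operatorname{supp}P$, then $T_{t,y}(f)>0$.
- If $q_t(y)=0$, then $g$ vanishes on $\operatorname{supp}P$. Also $Q(g)=T_{t,y}(f)$, since under $P^{s,y'}$ with $s\ne t$ the variable $Y_t$ still has distribution $q_t$.

In both cases, $g\in\mathcal D$ if and only if $T_{t,y}(f)>0$. The prescribed marginals are treated as in the first case. Hence the chain is compatible.

Finally, let $S$ be a set of variables. Every $S$-marginal of a member of $\mathcal M$ belongs to the credal set of the restriction of $\mathcal E$ to $S$. If $p$ is not such a marginal, there is a gamble $f$ on $S$ with $p(f)<0<P(f)$ for all $P\in\mathcal M$. By (B.1), $f\in\mathcal E$, so $p$ is outside that credal set. $\square$

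**Proof of Lemma 2.** For $y=(d,u,v)$, let $\mu_y:=(u+v)/2$ and $r_y:=(v-u)/2$, so that $uv=\mu_y^2-r_y^2$. The points $\varphi(u),\varphi(v)$ have midpoint $\varphi(\mu_y)$ and half-distance $Br_y$. Taking moments under $q$,
$$V(Kq)=\operatorname{Var}(\mu)-\mathrm E(r^2),\qquad V(Lq)=\operatorname{Var}(\varphi(\mu))-B^2\mathrm E(r^2).$$
Therefore
$$B^2V(Kq)-V(Lq)=\frac12\sum_{y,y'}q(y)q(y')\Big[B^2(\mu_y-\mu_{y'})^2-\big(\varphi(\mu_y)-\varphi(\mu_{y'})\big)^2\Big].$$
The bracket is zero when $y$ and $y'$ belong to the same interval. Otherwise it is strictly positive, because $B|\mu_y-\mu_{y'}|>1\ge|\varphi(\mu_y)-\varphi(\mu_{y'})|$. $\square$

**Proof of Proposition 3.** By Lemma 2,
$$V(p_0)\ge B^{-2}V(p_1)\ge\dots\ge B^{-2n}V(p_n)=0,$$
which proves the first statement.

If $p_0=H(x)$, all these inequalities are equalities. Thus $p_t=H(x_t)$ with $x_t:=m(p_t)$, and each $q_t$ is concentrated on one interval $J_d$. Since $x_{t-1}$ is an average of points of $J_d$, it belongs to $J_d$. Since $\varphi$ is affine there, $x_t=\varphi(x_{t-1})$. Hence $\varphi^n(x)=x'$. The three distributions $K_y$ of an interval are affinely independent, so each $q_t$ is uniquely determined.

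Conversely, suppose $x_{t-1}=(1-\lambda)a_d+\lambda b_d$ with $\lambda\in[0,1]$. Give the three values of $J_d$ the probabilities $(1-\lambda)^2$, $2\lambda(1-\lambda)$ and $\lambda^2$. As $H$ is symmetric and affine in each argument, we get $Kq_t=H(x_{t-1})$ and $Lq_t=H(\varphi(x_{t-1}))$. Doing this along the orbit of $x$ gives a solution. $\square$

**Proof of Theorem 4.** Since $\varphi(\frac16)=\frac16$, Proposition 3 gives exactly one solution on each half of the chain. The first statement follows from Proposition 1.

By symmetry, assume that the root is among $C_1,\dots,C_n$. The message from $C_{n+2}$ to $C_{n+1}$ summarises $n-1$ copies of $\Lambda$ and the final marginal $p^*$. By Proposition 1, its credal set $S$ is the set of initial distributions of solutions of that subchain. This is a polygon in the interior of the simplex.

By Proposition 3, $S$ is included in $\{V\ge0\}$ and contains $H(x)$ for every $x\in Z_{n-1}$. In the coordinates $(m(p),p(2))$, the set $\{V\ge0\}$ is the epigraph of a parabola. Each $H(x)$ is an extreme point of this set, and hence of $S$. So $S$ has at least $2^{n-1}$ vertices, and as many edges. No edge lies on the boundary of the simplex, so each requires its own gamble. $\square$

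**Proof of Theorem 5.** Give the circuit the input $H(x)$, with $x\in(0,1)$. By Propositions 1 and 3, its output is the indicator of $Z_n$.

We claim that every gate of depth at most $i$ has a set of at most $N_i$ exceptional points with the following property. On each remaining interval, its value is a quotient of polynomials in $x$ of degree at most $2^{i+1}$, with a denominator that does not vanish there.

For inputs and constants we can take $N_0=0$. The arguments of a gate of depth $i$ have together at most $2N_{i-1}$ exceptional points. For a division or a sign, we add the zeros of the relevant numerator on each interval where it is not identically zero. There are at most $2^i$ of these per interval. Arithmetic operations at most double the degree bound. The claim thus holds with
$$N_i+1=(2N_{i-1}+1)(2^i+1)\le2^{i+2}(N_{i-1}+1).$$
For a circuit of depth $D$, we obtain $N_D\le2^{D(D+5)/2}$.

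The output is discontinuous at each of the $2^n$ points of $Z_n$, so they are all exceptional. Therefore $D(D+5)\ge2n$, which implies $D\ge\sqrt{2n}-3$. $\square$

**Proof of Theorem 6.** By Proposition 1, compatibility is the feasibility of a linear program of polynomial size, so it is in P [13].

*A shift register.* Fix a one-tape Turing machine that decides a P-complete language in polynomial time and never moves left of its first cell. We may assume that it finishes by erasing its tape, returning to the first cell, and remaining for ever in an accepting or a rejecting state. Given an input, choose a polynomially bounded $N\ge3$ such that the machine finishes within $N$ steps and uses fewer than $N$ cells.

Write each configuration as a marker $\#$ followed by $N-1$ cells, with the state recorded in the scanned cell. This uses a fixed alphabet $\Sigma=\{0,\dots,\sigma-1\}$. Concatenate the successive configurations into a sequence $s_0s_1s_2\cdots$. Each cell is updated from itself and its neighbours. So there is a fixed $\rho:\Sigma^3\to\Sigma$, with $\rho(\cdot,\#,\cdot)=\#$, such that
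$$s_{j+N}=\rho(s_{j-1},s_j,s_{j+1})\qquad(j\ge1).$$
Windows of length $\ell:=N+1$ therefore evolve by
$$w=(w_1,\dots,w_\ell)\longmapsto w':=(w_2,\dots,w_\ell,\rho(w_1,w_2,w_3)).$$
Let $w^{\rm in}$ and $w^{\rm acc}$ be the initial and the accepting configuration, each followed by $\#$. The input is accepted if and only if $n:=N^2$ steps take $w^{\rm in}$ to $w^{\rm acc}$.

*Three states.* Put $\kappa:=\sigma^3+3$, and fix a power of two $B>2\kappa$. Encode a window by
$$d(w):=\sigma^2w_1+\sigma w_2+w_3,\qquad x(w):=\frac1\kappa\Big(1+d(w)+\sum_{i=4}^{\ell}w_iB^{3-i}\Big).$$
This encoding is injective, and the sum lies in $[0,\sigma/B]$. Let $\eta:=B^{3-\ell}$. For $d=\sigma^2d_1+\sigma d_2+d_3$ with $d_1,d_2,d_3\in\Sigma$, define
$$J_d:=\Big[\frac{1+d}{\kappa},\frac{1+d+\sigma/B}{\kappa}\Big],$$
and on $J_d$ set
$$\varphi(x):=\frac{1+B(\kappa x-1-d)+\sigma^2d_2+\sigma d_3+\eta\,\rho(d_1,d_2,d_3)}{\kappa}.\tag{B.2}$$
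Then $x(w)\in J_{d(w)}$, and substitution gives $\varphi(x(w))=x(w')$.

Since $\sigma/B<\frac12$, the intervals lie in $(0,1)$ and are at distance greater than $1/(2\kappa)>1/B$. On $J_d$, the numerator in (B.2) lies between $1$ and $1+\sigma+(\sigma^3-\sigma)+\frac12<\kappa$. Thus $\varphi$ is an expanding map, and its link has $3\sigma^3$ values.

Take $n$ copies of $\Lambda_\varphi$, with end marginals $H(x(w^{\rm in}))$ and $H(x(w^{\rm acc}))$. By Propositions 1 and 3, this chain is compatible if and only if the input is accepted.

Every entry is a fixed polynomial in $\eta$, $x(w^{\rm in})$ or $x(w^{\rm acc})$. These numbers have $O(N)$ bits and can be written down directly from the input. Integer addition and multiplication are in logarithmic space, so the reduction is too.

*Six states and a fixed list.* We first describe links by finite families of pairs of points of $\mathbb R^5$. Such a family admits the pairs in its convex hull. Points of $\mathbb R^2$ are padded with three zeros. For an affine map $G$, its *graph link* consists of the pairs $(a,G(a))$ with $a$ a vertex of $[0,2]^5$. It admits exactly the graph of $G$ over that cube.

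Write (B.2) as $\varphi=g_d+\eta e_d$, where $e_d:=\rho(d_1,d_2,d_3)/\kappa$. Neither $g_d$ nor $e_d$ depends on the input. For $y=(d,u,v)$, put $\alpha:=g_d(u)$ and $\beta:=g_d(v)$, which lie in $(0,1)$, and let
$$\omega_y:=\Big(\frac{\alpha+\beta}2,\ \alpha\beta,\ e_d,\ e_d(\alpha+\beta),\ e_d^2\Big)\in[0,2]^5.$$
Define the linear maps
$$S:=\operatorname{diag}(1,1,B^{-1},B^{-1},B^{-2}),\qquad A(\omega):=(\omega_1+\omega_3,\ \omega_2+\omega_4+\omega_5).$$
Then $AS^{\ell-3}\omega_y$ gives the coordinates of $H(\alpha+\eta e_d,\beta+\eta e_d)=L_y$.

Consider the link with pairs $\big(((u+v)/2,\,uv),\ \omega_y\big)$, followed by $\ell-3$ graph links of $S$ and one of $A$. As $S$ maps the cube into itself, this sequence admits exactly the same pairs as $\Lambda_\varphi$, in coordinates. It uses only three links, all independent of the input.

It remains to generate the end marginals. An affine function $h(t)=at+b$ lifts to the affine map
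$$\omega\longmapsto(a\omega_1+b,\ a^2\omega_2+2ab\,\omega_1+b^2),$$
which sends $(t,t^2)$ to $(h(t),h(t)^2)$. Starting at $0$, apply $t\mapsto(t+w_i)/B$ for $i=\ell,\dots,4$, and then $t\mapsto(t+1+d(w))/\kappa$. All the values stay in $[0,1]$, and the last is $x(w)$. These functions belong to a fixed finite list.

Place the graph links of their lifts for $w^{\rm in}$ at the left end of the chain. Place those for $w^{\rm acc}$, reversed and in reverse order, at the right end. Prescribe the origin at both ends. This forces the two required points at the ends of the middle part.

Only finitely many points of $\mathbb R^5$ occur in all these links. Choose a rational affine bijection from $\mathbb R^5$ onto $\{p\in\mathbb R^6:\sum_ip_i=1\}$ that sends them all to strictly positive distributions. Applying it gives a fixed finite list of links on six states. The resulting chain has length $O(N^3)$, can be written in logarithmic space, and has a solution if and only if the input is accepted. $\square$

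**Proof of Corollary 7.** Membership in P is [13]. For hardness, use Theorem 6(2). By repeating pairs, give all links the same number $r\ge6$ of values.

Order the unknowns $q_t(y)\ge0$ by $t$. The equations are $K_1q_1=p_0$, then $L_tq_t=K_{t+1}q_{t+1}$ for $t=1,\dots,n-1$, and finally $L_nq_n=p_n$. They imply that each $q_t$ sums to one. Pad each group of six equations with zero rows until it has $r$ rows. The matrix is then block bidiagonal with blocks of order $r$. Its entries belong to a fixed finite set of rationals, so one fixed integer clears all the denominators. $\square$

**Proof of Corollary 8.** These assessments avoid partial loss if and only if some joint probability has its marginals in all the given credal sets. Necessity follows by separation. For sufficiency, such a joint gives positive expectation to every $g+\varepsilon$, so no non-trivial combination of these gambles and $\mathcal L^+$ is zero. By gluing, the condition is a linear program of polynomial size.

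For hardness, take a chain from Theorem 6(1), and let $\mathcal R$ be the convex hull of its pairs $(K_y,L_y)$. Its dimension and number of points are bounded. So inequalities for $\mathcal R$ can be computed with boundedly many arithmetic operations, in logarithmic space.

In the ternary case, require that the pair of marginals of $X_{t-1}$ and $X_t$ belong to $\mathcal R$, and keep the end marginals. A joint exists if and only if the chain has a solution.

In the binary case, take variables $W_0,\dots,W_{n+1}$ with values $\pm1$. Represent $p_t$ by
$$\mathrm E(W_{t+1})=p_t(1)/5,\qquad \mathrm E(W_tW_{t+1})=p_t(2)/5.$$
Then $(p_{t-1},p_t)\in\mathcal R$ is a system of linear constraints on the distribution of $(W_{t-1},W_t,W_{t+1})$. The end marginals are expressed in the same way. Any joint satisfying these constraints gives a solution.

Conversely, given a solution, let $a_t$ and $c_t$ be the required values of $\mathrm E(W_t)$ and $\mathrm E(W_tW_{t+1})$, with $a_0:=0$. The mass functions
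$$\tfrac18\big(1+a_{t-1}w_{t-1}+a_tw_t+a_{t+1}w_{t+1}+c_{t-1}w_{t-1}w_t+c_tw_tw_{t+1}\big)$$
are non-negative and agree on their overlaps, so they glue to a joint. The same formula shows that each local credal set is non-empty. $\square$

**Proof of Theorem 9.**

*Reduction to intervals.* For $\varepsilon>0$, take as *generators* the gambles $\mathbb I_{X_I=x_I}f$ and $\mathbb I_{X_I=x_I}(g+\varepsilon)$, with $f\in F$ and $g\in G$, from all the assessments. Let $\mathcal E^\varepsilon$ be their natural extension. These sets increase as $\varepsilon$ decreases, and their union is $\mathcal E$.

Fix $\varepsilon$. Let $\mathcal M$ be the credal set of $\mathcal E^\varepsilon$, and let $\mathcal M^{\downarrow C}$ be its set of marginals on a clique $C$. Let $\mathcal M_C$ be the polytope of distributions on $C$ that give non-negative expectation to the generators assigned to $C$.

For each edge $e$, let $\theta_e$ be the probability of one chosen state of its separator. Agreement on the separator is just equality of $\theta_e$. By gluing,
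$$\mathcal M^{\downarrow C}=\{P\in\mathcal M_C:\theta_e(P)\in\Pi_{e,C}\text{ for every edge }e\text{ at }C\},\tag{B.3}$$
where $\Pi_{e,C}$ is the possibly empty interval of values allowed by the side of $e$ that does not contain $C$.

The polytopes (B.3) answer both questions.

(a) We have $0\notin\mathcal E^\varepsilon$ if and only if each $\mathcal M^{\downarrow C}$ contains a strictly positive distribution that gives positive expectation to all generators at $C$. Necessity is Gordan's theorem of the alternative. For sufficiency, extend these distributions to members of $\mathcal M$, average them, and take the Markov product of the clique marginals of the average. This product is strictly positive and gives positive expectation to every generator. The condition can be tested on the vertices of $\mathcal M^{\downarrow C}$.

(b) Suppose (a) holds. By Farkas' lemma, $\mathcal E^\varepsilon\cup\{0\}$ is the dual cone of $\mathcal M$. Hence, for an assessment at $C$, the gambles on $X_O$ induced given $x_I$ are the non-zero members of the pointed cone
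$$\{f:P(\mathbb I_{X_I=x_I}f)\ge0\text{ for all }P\in\mathcal M^{\downarrow C}\}.$$
They all belong to $\mathcal D_O^{x_I}$ if and only if the finitely many extreme rays lie in $\operatorname{posi}(\mathcal L^+\cup F\cup(G+\delta))$ for all sufficiently small $\delta>0$.

Avoiding partial loss means that (a) holds for all small $\varepsilon$. Compatibility means that the inclusions in (b) hold as well, since the assessed gambles always belong to $\mathcal E$.

These tests take place in dimension at most $c$. They can be performed in parallel by enumerating subsets of boundedly many inequalities or generators. It remains to compute the intervals $\Pi_{e,C}$, which we do separately and in parallel.

*A balanced recursion.* A *part* is a connected set $U$ of cliques with one or two edges leaving it. Let $\Pi_U$ be the set of values of $\theta$ on these edges that come from families in $\prod_{C\in U}\mathcal M_C$ agreeing on the internal separators. It is an interval or a polygon, possibly degenerate or empty.

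Split $U$ by removing a clique $C$, chosen as follows.

- If one edge leaves $U$, let $C$ be a centroid of $U$.
- If two edges leave $U$, let $C$ be the clique nearest to a centroid on the path joining their inner endpoints.

Each component of $U\setminus\{C\}$ is again a part. In the first case, all components have at most half the size of $U$. In the second, the only one that can be larger has a single leaving edge. So the recursion has logarithmic depth, and it can be constructed in NC.

At most two components have two leaving edges. To compute $\Pi_U$, first intersect $\mathcal M_C$ with the interval constraints from all the other components. Next, project onto the one or two remaining edges at $C$. Finally, compose with the polygons of the at most two remaining components.

The first two operations involve polynomially many inequalities in dimension at most $c$. The number of vertices they produce is bounded by a fixed polynomial $r$ in the input length, at every level of the recursion.

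For the last operation, suppose that $\Pi$ and $\Pi'$ are described by $s$ and $s'$ inequalities. Their composition is the projection of
$$\{(\theta,\theta',\theta''):(\theta,\theta')\in\Pi,\ (\theta',\theta'')\in\Pi'\}.$$
This polytope lies in $\mathbb R^3$, so by Euler's formula it has at most $2(s+s')$ vertices. Its projection can thus be described by at most $2(s+s')+4$ inequalities. We find them in parallel, by enumerating the vertices and keeping the extreme points and edges of the projection.

The largest description at height $j$ therefore has size $s_j=O(s_{j-1}+r)$. This is polynomial at logarithmic height.

*Arithmetic.* Use homogeneous coordinates, and treat $\varepsilon$ and $\delta$ as indeterminates. At each level, every new coefficient is a polynomial of bounded degree, with boundedly many terms, in earlier coefficients. Degrees and bit lengths thus grow by at most a constant factor per level, and remain polynomial. Arithmetic on such integer polynomials is in NC.

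Decide each sign from the monomial of lowest degree in $\delta$ and, among those, of lowest degree in $\varepsilon$. There are only finitely many sign tests. So this computation agrees with the real one for every sufficiently small $\varepsilon>0$ and, given $\varepsilon$, every sufficiently small $\delta>0$. These are the quantifiers required in (a) and (b). $\square$
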